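# Posterior Contraction of Concept Weights in Deep Partial Concept Bottleneck Model (CBM): Bayesian Partial CBM remains interpretable

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept bottleneck model (CBM) explains a neural network through the weights that connect supervised concepts to the output. Partial CBM (PCBM) leaves some bottleneck units unsupervised, which is known to lower the Bayesian generalization error in the three-layered linear case. However, an unsupervised unit can copy a concept and take over any share of its weight, so the weights that serve as the explanation are not identifiable. In this paper, we prove that Bayesian inference recovers them nevertheless. For tanh networks of any depth and widths, and for any smooth positive prior on a sufficiently wide box, the posterior of the concept weights contracts to the true effects at the rate $n^{-1/2}$. It follows that predictions under concept interventions have generalization error $O_p(1/n)$, and that the nonlinear analogue of the known upper bound on the real log canonical threshold of PCBM is an equality. The rate is sharp. Recovery can fail if the bottleneck is linear, if its biases are removed, or if Bayesian inference is replaced by weight decay.

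## 1 Introduction

Neural networks used in medicine and other safety-critical fields are expected to give reasons for their outputs. The concept bottleneck model (CBM) does so by supervising the last hidden layer with human-defined concepts (Koh et al., 2020). The weights from this layer to the output are read like regression coefficients. An expert can also *intervene*, by overwriting a concept and observing the new prediction.

A complete list of concepts is rarely available. Partial CBM (PCBM) therefore supervises only $H_2$ *explicit* units and leaves $H_1$ *tacit* units free (Mahinpei et al., 2021; Sawada & Nakamura, 2022). The output weights split accordingly as $A=[A_1,A_2]$, and $A_2$ is the explanation.

PCBM is a singular model. With $n$ observations, its expected Bayesian generalization error is $\lambda_{\mathrm P}/n+o(1/n)$, where $\lambda_{\mathrm P}$ is its real log canonical threshold (RLCT). For a three-layered linear network with $N$ inputs and $M$ outputs, Hayashi & Sawada (2024) obtained

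$$\lambda_{\mathrm P}\le \lambda_{\mathrm R}+\frac{H_2(M+N)}{2},\tag{1}$$

where $\lambda_{\mathrm R}$ is the RLCT of the tacit part alone. They concluded that PCBM generalizes better than CBM, and they left deep and nonlinear networks open.

The redundancy behind this gain threatens the purpose of the model. Suppose that the output depends on a concept $\tanh z(x)$ with weight $a$. A spare tacit unit can copy that concept, and

$$a\tanh z(x)=\underbrace{(a-v)\tanh z(x)}_{\text{explicit unit}}+\underbrace{v\tanh z(x)}_{\text{tacit unit}}\tag{2}$$

for every $v$. All these networks have the same likelihood, although they report different effects and respond differently to interventions. This is an exact form of the concept-residual leakage observed by Zabounidis et al. (2023).

In this paper, we prove that the singularities of a nonlinear PCBM remove the ambiguity. The posterior selects $v=0$, and it estimates $A_2$ at the rate of a regular parameter. No disentanglement penalty or sparsity prior is needed, and the numbers of layers and redundant units are arbitrary. The same argument shows that the counterpart of (1) holds with equality.

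The proof does not resolve the singularities. We construct a one-parameter family of maps that switch the copies off while nearly preserving the network function, and we compare volumes. A theorem on functional transcendence makes this construction work for deep networks.

Section 2 reviews earlier work, and section 3 fixes the statistical framework. Section 4 states the results, section 5 discusses them, and section 6 concludes. The proofs are in appendices A and B.

## 2 Related Works

RLCTs are known for linear networks (Aoyagi & Watanabe, 2005; Aoyagi, 2024) and for three-layered linear CBM (Hayashi & Sawada, 2023). Three-layered tanh networks already have Vandermonde-type singularities, for which bounds and special cases have been obtained (Watanabe, 2001; 2026; Aoyagi, 2019). We compare such singularities with each other without computing their RLCTs.

Leakage into unsupervised units has mainly been treated by changing the training procedure. Zabounidis et al. (2023) reduce the dependence between the two groups of units. Debot & Marra (2025) penalize reliance on the unsupervised group. Espinosa Zarlenga (2026) studies when leakage is compatible with interventions. We keep the likelihood unchanged and ask what the posterior does.

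In partially identified models, the posterior usually remains spread over the identified set (Moon & Schorfheide, 2012). Kobialka et al. (2026) and Rügamer (2026) describe such spreading over equivalent weights of overparameterized networks. The closest precedent for our result concerns overfitted mixtures. There the posterior empties the redundant components, instead of duplicating true ones, when the Dirichlet hyperparameter is small (Rousseau & Mengersen, 2011; see also Yamazaki & Kaji, 2013). The general principle that the posterior prefers the most singular parameters is due to Watanabe (2009). Our task is to locate those parameters in a deep PCBM and to obtain a rate.

We borrow three tools. Separating tanh units by their complex poles goes back to Albertini et al. (1993) and Fefferman (1994), and Grohs & Trödler (2026) apply it to first derivatives at regular parameters. We need derivatives of all orders at singular parameters, for which we use the theorem of Ax (1971). Deriving uniform inequalities from ideals of analytic functions is a classical technique (e.g., Françoise & Yomdin, 1997).

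## 3 Preliminaries

### 3.1 Framework of Bayesian Inference

Let $\mathcal X\subset\mathbb R^N$ and $\mathcal W$ be compact boxes of inputs and parameters. A function on a box is called analytic if it is real analytic on a neighborhood of the box. The input distribution $q$ on $\mathcal X$ is assumed to have a support with nonempty interior. We write $\|\cdot\|_q$ for the $L^2(q)$ norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$, and $|\cdot|$ for the Euclidean or Frobenius norm. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

The observation $o$ follows an exponential family,

$$p(o\mid x,w)=\exp\{o\cdot\eta(x,w)-\psi(\eta(x,w))\},$$

with respect to a base measure. Here $\eta$ is analytic, and $\psi$ is finite everywhere with a positive definite Hessian. This covers Gaussian regression, binary labels, and categorical labels with a reference class.

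The data $(X_i,O_i)_{i=1}^n$ are independent draws from $q(x)p(o\mid x,w^0)$, where $w^0$ is an interior point of $\mathcal W$. A superscript $0$ always means evaluation at $w^0$. The prior density $\varphi$ is smooth and positive on $\mathcal W$. The posterior is

$$\Pi_n(dw)\propto\varphi(w)\prod_{i=1}^n p(O_i\mid X_i,w)\,dw,$$

and $\Pi_n[u]$ is the posterior mean of a function $u$. The Bayesian generalization error $G_n$ is the Kullback–Leibler (KL) divergence from $p(\cdot\mid x,w^0)$ to $\Pi_n[p(\cdot\mid x,w)]$, averaged over $x\sim q$.

### 3.2 Singular Learning Theory

The averaged error function $K(w)$ is the KL divergence from $p(\cdot\mid x,w^0)$ to $p(\cdot\mid x,w)$, averaged over $x\sim q$. It is analytic, and Taylor's formula for $\psi$ gives

$$K(w)\asymp\|\eta(\cdot,w)-\eta^0\|_q^2.\tag{3}$$

**Definition 3.1 (RLCT).** Let $K\ge0$ be analytic on a box, with a zero there, and not identically zero. If the meromorphic continuation of $\zeta(s)=\int K(w)^s\,dw$ has its largest pole at $-\lambda$, of order $m$, then $\lambda$ is the RLCT of $K$ and $m$ is its multiplicity.

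**Theorem 3.1 (Watanabe, 2009, Chapters 6 and 7).** *For such a function, the volume $V(\epsilon)=\operatorname{vol}\{K\le\epsilon^2\}$ satisfies*

$$V(\epsilon)\asymp\epsilon^{2\lambda}\{\log(1/\epsilon)\}^{m-1}\qquad(0<\epsilon\le1/2).$$

*If $K$ is the averaged error function, then $\mathbb E[G_n]=\lambda/n+o(1/n)$.*

In particular,

$$V(t\epsilon)\le Ct^{2\lambda}V(\epsilon)\qquad(t\ge1,\ \epsilon>0).\tag{4}$$

## 4 Main Theorem

Let $h(x,\theta)\in\mathbb R^D$ be an encoder. The $H=H_1+H_2$ bottleneck units are divided into a set $\mathcal T$ of $H_1$ tacit units and a set $\mathcal E$ of $H_2$ explicit units. The logits $z_i$, the tacit part $g$, and the output $f$ are

$$z_i=b_i\cdot h(x,\theta)+\beta_i,\qquad g=a_0+\sum_{i\in\mathcal T}a_i\tanh z_i,\qquad f=g+\sum_{j\in\mathcal E}a_j\tanh z_j,$$

with $a_0,a_i\in\mathbb R^M$. Put $A_1=(a_i)_{i\in\mathcal T}$ and $A_2=(a_j)_{j\in\mathcal E}$. We observe $o=(y,c)$ with density $p_1(y\mid f)\,p_2(c\mid z_{\mathcal E})$, so that $\eta=(f,z_{\mathcal E})$. The case $h=x$ is called *three-layered*.

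All weights are learned. The encoder parameter $\theta$ ranges over a box. For each bottleneck unit, the entries of $(a_i,b_i,\beta_i)$ range over $[-R,R]$. The entries of $a_0$ range over $[-R_0,R_0]$, where $R_0>|a_0^0|+2HR$.

A *Nash map* is an analytic map on an open set whose graph is semialgebraic. Examples are polynomials, layer normalization with a positive stabilizer, the smoothed ReLU $(t+\sqrt{t^2+\gamma})/2$ with $\gamma>0$, and their compositions.

**Assumption 1 (Encoder).** We have $h=h^{(L)}$, where $h^{(0)}$ is a Nash map of $(x,\theta)$ and one of the following holds.

- **(a)** $L\ge0$ and $h^{(l)}=\tanh(W_lh^{(l-1)}+v_l)$ for $1\le l\le L$. The entries of $W_l$ and $v_l$ are constants or coordinates of $\theta$.
- **(b)** $L\ge1$ and $h^{(l)}$ is a Nash map of $(x,\theta,h^{(l-1)},\exp h^{(l-1)})$ for $1\le l\le L$. No true concept logit $z_j^0$, $j\in\mathcal E$, is an output of a network of this type with depth $L-1$.

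Case (a) contains every layered tanh network, fully connected or convolutional, and requires no genericity of the true encoder. Case (b) admits SiLU units, softmax attention and skip connections, provided that the concepts need the full depth. Widths are arbitrary in both cases.

**Assumption 2 (Concepts).** For each $j\in\mathcal E$, the function $z_j^0$ is not constant. Moreover, $z_j^0\ne\pm z_i^0$ for every other explicit unit $i$ and for every tacit unit $i$ with $a_i^0\neq0$.

The condition on tacit units only specifies the target: $a_j^0$ is the whole coefficient of concept $j$ in $f^0$. It places no restriction on the learner. Whenever some tacit unit has $a_i^0=0$, equation (2) shows that the parameter $A_2$ is not identifiable.

We measure the distance of the tacit units from the concepts by

$$\rho(w)=\min\{\|z_i\pm z_j\|_\infty: i\in\mathcal T,\ j\in\mathcal E\},$$

where the minimum includes both signs.

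**Definition 4.1 (RLCT of PCBM).** Let $(\lambda_{\mathrm P},m_{\mathrm P})$ be the RLCT and multiplicity of the averaged error function $K$. Let $(\lambda_{\mathrm D},m_{\mathrm D})$ be those of

$$K_{\mathrm D}=\|g-g^0\|_q^2+\|z_{\mathcal E}-z^0_{\mathcal E}\|_q^2,$$

the error of the network whose concepts are disconnected from the output. Let $(\lambda_{\mathrm T},m_{\mathrm T})$ be those of $\|g-g^0\|_q^2$, the error of the tacit network alone.

**Theorem 4.1 (Main Theorem).** *Under Assumptions 1 and 2, there are random variables $C_n=O_p(1)$ for which the following hold.*

1. *The concept weights and the tacit part are recovered at the parametric rate:*
$$\Pi_n\big[\,|A_2-A_2^0|+\|g-g^0\|_\infty\big]\le\frac{C_n}{\sqrt n}.$$
2. *Tacit units do not copy concepts: $\Pi_n(\rho\le t)\le C_nt$ for all $t>0$.*
3. *We have $\lambda_{\mathrm P}=\lambda_{\mathrm D}+MH_2/2$ and $m_{\mathrm P}=m_{\mathrm D}$. In the three-layered case,*
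$$\lambda_{\mathrm P}=\lambda_{\mathrm T}+\frac{H_2(M+N+1)}{2},\qquad m_{\mathrm P}=m_{\mathrm T}.$$

Thus the posterior mean of $A_2$ is $\sqrt n$-consistent. If the explicit concepts suffice for the task, so that $g^0$ is constant, the tacit part switches itself off.

Next we consider interventions. For $J\subset\mathcal E$ and $v\in[-1,1]^J$, let $f^{J,v}$ be the output when $\tanh z_j$ is overwritten by $v_j$ for $j\in J$. Such activations need never occur in the training distribution. Define

$$G_n^{\mathrm{int}}=\sup_{x,J,v}D_{\mathrm{KL}}\Big(p_1\big(\cdot\mid f^{J,v}(x,w^0)\big)\,\Big\|\,\Pi_n\big[p_1(\cdot\mid f^{J,v}(x,w))\big]\Big).$$

**Theorem 4.2 (Bayesian Generalization Error with and without Intervention).** *Under Assumptions 1 and 2,*

$$\mathbb E[G_n]=\frac1n\Big(\lambda_{\mathrm D}+\frac{MH_2}{2}\Big)+o\Big(\frac1n\Big),\qquad G_n^{\mathrm{int}}=O_p\Big(\frac1n\Big).$$

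The last theorem shows that the rate is exact and that the biases, the averaging and the nonlinearity all matter.

**Theorem 4.3 (Sharpness).** *Consider three-layered networks, with Assumption 2 in parts 1–3. The following hold for some $\delta>0$, some $C_n=O_p(1)$, and all large $n$.*

1. *(Rate.) If $H_1=H_2=1$, $A_1^0=0$ and $M>N$, then $\Pi_n(|A_2-A_2^0|>\delta)\ge1/(C_n\sqrt n)$.*
2. *(No biases.) If in addition all $\beta_i$ are fixed at zero, in both the model and the truth, then $\Pi_n(|A_2-A_2^0|>\delta)\ge1/C_n$.*
3. *(Weight decay.) Let $\mathcal E=\{j\}$, $A_1^0=0$, $a_0^0=0$ and $|a_j^0|^2>H(H-1)|(b_j^0,\beta_j^0)|^2$. Let $\hat w$ minimize the negative log-likelihood plus $\gamma_n|w|^2$, where $\gamma_n\to\infty$ and $\gamma_n/n\to0$. Then $\hat a_j\to a_j^0/H$ in probability.*
4. *(Linear bottleneck.) Consider the linear PCBM $\eta=(A_1B_1x+A_2B_2x,\ B_2x)$. Suppose that $B_2^0$ has full row rank, and let $Q$ be the orthogonal projection onto its kernel. If $A_1^0$, $B_1^0Q$ and $A_1^0B_1^0Q$ have the same positive rank, then two fixed disjoint closed balls of values of $A_2$ each have posterior mass at least $1/C_n$.*

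Theorem 4.1 is proved in appendix A, and the other two theorems in appendix B.

## 5 Discussion

We discuss the mechanism, the comparison with CBM, the consequences for practice, and the remaining problems.

First, the mechanism can be seen with one spare unit in a three-layered network. To copy a concept, the unit must match $N$ weights and one bias. To become constant, it must set $N$ weights to zero, and its bias stays free. At accuracy $n^{-1/2}$, the constant units therefore occupy $\sqrt n$ times more volume than the copies.

With many spare units, this count is no longer valid. The units can cancel each other to high order, and the shared encoder has singularities of its own. Appendix A shows that every such cancellation around a concept can be transplanted to a neighborhood of a constant unit. One free bias is still gained. By Theorem 4.3(1), no larger gain is possible in general. In that example, every posterior moment $\Pi_n[|A_2-A_2^0|^p]$ with $p\ge1$ has order $n^{-1/2}$.

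Second, the comparison with CBM made by Hayashi & Sawada (2024) extends to nonlinear networks.

**Corollary 5.1.** *In the three-layered case, suppose that all $H$ true logits are nonconstant and distinct up to sign, and that exactly $r$ tacit units have $a_i^0\ne0$. Let $\lambda_{\mathrm C}$ be the RLCT of the CBM that supervises all $H$ units. Then*

$$\lambda_{\mathrm C}-\lambda_{\mathrm P}\ge\tfrac12(H_1-r)\{\max(M,N)+1\}.$$

*Proof.* Theorem 4.1(3) with no tacit units gives $2\lambda_{\mathrm C}=H(M+N+1)+M$. In the tacit network, keep the $r$ active units within $\epsilon$ of their true values. For the other units, impose $|a_i|\le\epsilon$ if $M\le N$, and $|b_i|\le\epsilon$ otherwise. Keep $a_0$ within $\epsilon$ of the value that compensates for the resulting constants. Then $\|g-g^0\|_q\le C\epsilon$, so Theorem 3.1 gives

$$2\lambda_{\mathrm T}\le r(M+N+1)+M+(H_1-r)\min(M,N).$$

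Now apply Theorem 4.1(3). ∎

As in the linear case, the two errors refer to observations of different dimensions. The main theorem adds that the smaller RLCT is obtained while the explanation keeps its parametric rate.

Third, our result is compatible with the leakage reported for optimized networks. In Theorem 4.3(3), weight decay fits the data distribution consistently but reports only a fraction $1/H$ of the true effect. Theorem 4.3(4) shows that averaging does not repair a linear bottleneck when the concepts are incomplete. These facts favor a nonlinear bottleneck with biases, combined with posterior averaging. The main theorem also applies on top of any frozen pretrained network whose features are bounded and have a support with nonempty interior, since those features can be taken as $x$.

Lastly, several problems remain. We assume a realizable truth, a compact parameter set and a linear last connection. Trained encoders with exact ReLU units are not covered. The constants come from a compactness argument and are not explicit. Theorem 4.1(3) determines the cost of the concept connections exactly, but it does not evaluate the RLCT of the underlying network.

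## 6 Conclusion

We proved that the Bayesian posterior of a deep nonlinear PCBM recovers its non-identifiable concept weights at the sharp rate $n^{-1/2}$. As consequences, we obtained an $O_p(1/n)$ generalization error under interventions and an exact decomposition of the RLCT. In this setting, leaving part of the bottleneck unsupervised preserves the interpretation of the supervised part.

## A Proof of Main Theorem

Section A.1 reduces posterior estimates to volume estimates. Sections A.2 and A.3 show that the units near one concept must fit that concept by themselves. Section A.4 moves these units and compares volumes.

### A.1 Analytic inequalities and the posterior

This subsection applies to every model of section 3. A *jet functional* at $w^*$ is a finite real linear combination of the maps $u\mapsto\partial_w^\gamma u(w^*)$. It acts componentwise and on the variable $w$ only.

**Lemma A.1.** *Let $F(x,w)$ be analytic on $\mathcal X\times\mathcal W$, and let $G(s,w)$ be analytic on $\mathcal S\times\mathcal W$, where $\mathcal S$ is a compact box. Suppose that every jet functional $P$ at $w^*$ with $PF\equiv0$ also satisfies $PG\equiv0$. Then, for $w$ near $w^*$,*

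$$\sup_{s\in\mathcal S}|G(s,w)|\le C\|F(\cdot,w)\|_q.$$

*Proof.* We may take $G$ scalar. Rings of analytic germs are Noetherian and local. By Krull's intersection theorem, every ideal $\mathfrak a$ in such a ring satisfies $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal.

Let $\mathfrak a$ be generated by the germs at $w^*$ of

$$F_\chi(w)=\int\chi(x)\cdot F(x,w)\,q(dx),\qquad \chi\text{ continuous}.$$

If $P$ annihilates $\mathfrak a$, then $PF$ vanishes on the support of $q$, and hence on $\mathcal X$. Therefore $P$ annihilates $\partial_s^\gamma G(s_0,\cdot)$ for every $s_0\in\mathcal S$ and every $\gamma$. By finite-dimensional linear algebra, $\mathfrak a+\mathfrak m^k$ is the common kernel of the jet functionals that annihilate it. Thus $\partial_s^\gamma G(s_0,\cdot)\in\mathfrak a$.

Now work in the ring of germs at $(s_0,w^*)$. Taylor's formula in $s$ shows that $G$ lies in the ideal generated by $\mathfrak a$, modulo every power of the maximal ideal. By Krull's theorem, $G$ is a finite combination of the $F_\chi$ with analytic coefficients. Since $|F_\chi(w)|\le\|\chi\|_q\|F(\cdot,w)\|_q$, the inequality holds near $(s_0,w^*)$. Compactness of $\mathcal S$ completes the proof. ∎

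Put $\Lambda_n(w)=\sum_{i=1}^n\log\{p(O_i\mid X_i,w^0)/p(O_i\mid X_i,w)\}$.

**Lemma A.2.** *There are random variables $\Xi_n,C_n=O_p(1)$ such that, for all $w\in\mathcal W$,*

$$\|\eta(\cdot,w)-\eta^0\|_\infty\le C\sqrt{K(w)},\qquad|\Lambda_n(w)-nK(w)|\le\tfrac12nK(w)+\tfrac12\Xi_n^2.\tag{5}$$

*If $u\ge0$, $p\in\{0,1\}$, and $\int_{K\le\epsilon^2}u\,dw\le\kappa\epsilon^pV(\epsilon)$ for all $\epsilon>0$, then*

$$\Pi_n[u]\le C_n\kappa n^{-p/2}.\tag{6}$$

*Every measurable $S\subset\mathcal W$ satisfies*

$$\Pi_n(S)\ge\frac{\operatorname{vol}(S\cap\{K\le1/n\})}{C_nV(n^{-1/2})}.\tag{7}$$

*Proof.* Let $F=(\eta-\eta^0,\ \psi(\eta)-\psi(\eta^0))$. By (3), $\|F\|_q\le C\sqrt K$. Apply Lemma A.1 to $G=\partial_x^\gamma F$ at every point of $\mathcal W$. By compactness,

$$\|\partial_x^\gamma F(\cdot,w)\|_\infty\le C\sqrt{K(w)}\qquad(|\gamma|\le N).$$

This includes the first inequality of (5). It also bounds the norm of $F(\cdot,w)$ in the Sobolev Hilbert space of order $N$ on $\mathcal X$, in which point evaluations are uniformly bounded.

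On that space, the functionals $\Psi_i(u)=(-O_i,1)\cdot u(X_i)$ are independent and identically distributed, and $\mathbb E\|\Psi_i\|^2<\infty$. We have $\Lambda_n=\sum_i\Psi_i(F)$ and $K=\mathbb E\Psi_i(F)$. Hence

$$|\Lambda_n-nK|\le\Xi_n\sqrt{nK},\qquad\Xi_n=C\Big\|n^{-1/2}\sum_i(\Psi_i-\mathbb E\Psi_i)\Big\|.$$

Since $\mathbb E\Xi_n^2$ is bounded, the second inequality of (5) follows.

Next, $e^{-nK/2}=\int_0^\infty e^{-t}\mathbf 1\{K\le2t/n\}\,dt$. The hypothesis on $u$ and (4) give

$$\int ue^{-nK/2}dw\le C\kappa n^{-p/2}V(n^{-1/2}).$$

By (5) and the case $u=1$, the normalizer $\int\varphi e^{-\Lambda_n}dw$ is at most $Ce^{\Xi_n^2/2}V(n^{-1/2})$. On $\{K\le1/n\}$ we have $e^{-\Lambda_n}\ge e^{-(3+\Xi_n^2)/2}$, so the normalizer is at least $C^{-1}e^{-\Xi_n^2/2}V(n^{-1/2})$. These bounds give (6) and (7) with $C_n=Ce^{\Xi_n^2}$. ∎

### A.2 Transcendence of the concepts over the encoder

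We work in the fraction field of the analytic functions on $\mathcal X$. For a finite-dimensional $\mathbb Q$-vector space $U$ of analytic functions, let $\mathbb F(U)$ be the subfield of elements that are algebraic over $\mathbb R(x,e^u:u\in U)$. We use the following result.

**Theorem (Ax, 1971, Theorem 3).** *Let $u_1,\dots,u_k$ be analytic on $\mathcal X$ and linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ over $\mathbb R$ is at least $k$ plus the generic rank of the Jacobian of $(u_1,\dots,u_k)$.*

**Lemma A.3.** *Suppose that $U\subset\mathbb F:=\mathbb F(U)$. Let $\xi_1,\dots,\xi_k\in\mathbb F\setminus(U+\mathbb R)$ be analytic and distinct up to sign. If polynomials $p_i$ over $\mathbb F$ satisfy $\sum_ip_i(\tanh\xi_i)\in\mathbb F$, then none of them has positive degree.*

*Proof.* The classes of the $\xi_i$ modulo $U+\mathbb R$ generate a free abelian group. Choose integer combinations $v_1,\dots,v_r$ of the $\xi_i$ that represent a basis. Then

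$$\xi_i=u_i+\nu_i\cdot v,\qquad u_i\in U+\mathbb R,\quad\nu_i\in\mathbb Z^r\setminus\{0\}.$$

We first show that $e^{v_1},\dots,e^{v_r}$ are algebraically independent over $\mathbb F$. Take $d$ elements forming a basis of $U$ modulo constants, and append $v_1,\dots,v_r$. Then append $d'$ coordinate functions so that, modulo constants, the list is independent and spans all coordinates. Its Jacobian has rank $N$. By Ax's theorem, the list and its exponentials generate a field of transcendence degree at least $d+r+d'+N$. This field lies in the extension of $\mathbb F$ by the $e^{v_l}$ and $d'$ further exponentials. Since $\mathbb F$ has transcendence degree at most $N+d$, the claim follows.

Each $\tanh\xi_i$ is a rational function of the $e^{v_l}$ over $\mathbb F$. The assumed relation therefore remains true when the $e^{v_l}$ are replaced by indeterminates. Consequently, for almost every $x$,

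$$\sum_ip_i\big(x;\tanh(u_i(x)+\nu_i\cdot\mathbf t)\big)$$

does not depend on $\mathbf t\in\mathbb R^r$. Choose such an $x$ at which the degrees of the $p_i$ do not drop and the pairs $(\nu_i,u_i(x))$ remain distinct up to sign. Restrict $\mathbf t$ to a line through the origin whose direction has rationally independent entries. We obtain

$$\sum_i\bar p_i(\tanh(\kappa_it+\bar u_i))=\text{constant}.$$

Here the $\bar p_i$ are real polynomials, $\kappa_i\ne0$, and the pairs $(\kappa_i,\bar u_i)$ are distinct up to sign.

This identity extends meromorphically to $t\in\mathbb C$. If $\bar p_i$ has positive degree, the poles of its term lie on the line $\operatorname{Re}t=-\bar u_i/\kappa_i$. The lowest one in the upper half-plane has height $\pi/(2|\kappa_i|)$. Among these terms, choose one with the largest $|\kappa_i|$. Another term with the same lowest pole would have the same pair $(\kappa_i,\bar u_i)$ up to sign, and no term has a lower one. This pole cannot cancel, which is a contradiction. ∎

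**Lemma A.4.** *For every encoder parameter $\theta^*$, there is a space $U\subset\mathbb F(U)$ with the following properties.*

1. *The components of $\partial_\theta^\gamma h(\cdot,\theta^*)$, for all $\gamma$, and of $h(\cdot,\theta^0)$ belong to $\mathbb F(U)$.*
2. *For $j\in\mathcal E$, we have $z_j^0\notin U+\mathbb R$.*

*Proof.* Derivatives of Nash functions are Nash. Also, if $\nu$ is a Nash function and $u$ is an analytic map, then $\nu(u)$ is algebraic over $\mathbb R(u)$. Indeed, for each $x$, one of the finitely many polynomials describing the graph of $\nu$ vanishes at $(u(x),\nu(u(x)))$ without vanishing identically in its last variable. One polynomial does so on a set of positive measure, and analyticity extends the relation.

Run two copies of the encoder side by side, at $\theta^*$ and at $\theta^0$. Let $U_l$ be the $\mathbb Q$-span of the arguments of tanh in case (a), or of exp in case (b), in layers $1,\dots,l$. Put $U_0=\{0\}$ and $U=U_L$. By induction and the chain rule, the outputs of layer $l$ and all their $\theta$-derivatives belong to $\mathbb F(U_l)$, and $U_l\subset\mathbb F(U_{l-1})$ for $l\ge1$. This gives $U\subset\mathbb F(U)$ and property 1.

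In case (b), every element of $U+\mathbb R$ is an output of a network of depth $L-1$. Property 2 is then part of Assumption 1.

In case (a), we show by induction that every nonconstant affine combination $\xi$ of the outputs of layer $l$ lies outside $U_l+\mathbb R$. This is clear for $l=0$. For $l\ge1$, collect terms to write

$$\xi=\kappa_0+\sum_i\kappa_i\tanh\xi_i.$$

The sum is nonempty, its coefficients are nonzero, and the $\xi_i$ are nonconstant affine combinations of the outputs of layer $l-1$, distinct up to sign. The induction hypothesis and Lemma A.3 give $\xi\notin\mathbb F(U_{l-1})$. This field contains $U_l+\mathbb R$, which completes the induction. Since $z_j^0$ is nonconstant, property 2 follows. ∎

### A.3 Separation of the copies of a concept

Fix $w^*\in K^{-1}(0)$. By (5), $z_j(\cdot,w^*)=z_j^0$ for $j\in\mathcal E$. Let $I_j$ be the set of tacit units that copy concept $j$ at $w^*$:

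$$z_i(\cdot,w^*)=s_iz_j^0,\qquad s_i\in\{1,-1\}.$$

By Assumption 2, the sets $I_j$ are disjoint and the signs are unique. For $i\in I_j$, define the following functions of $w$:

$$\alpha_i=s_ia_i,\qquad\delta_i=s_iz_i-z_j,\qquad\ell_j=\sum_{i\in I_j}\alpha_i.$$

The vector $\ell_j$ is the weight that has leaked from concept $j$.

**Lemma A.5.** *Let $\omega(t,u)$ be analytic on $\mathbb R^2$ with $\omega(t,0)=0$, and let $t_1>0$. For $w\in\mathcal W$ near $w^*$ and $j\in\mathcal E$,*

$$|a_j+\ell_j-a_j^0|\le C\sqrt{K(w)},\tag{8}$$

$$\sup_{|t|\le t_1,\ x\in\mathcal X}\Big|\sum_{i\in I_j}\alpha_i\,\omega(t,\delta_i(x,w))\Big|\le C\sqrt{K(w)}.\tag{9}$$

*Proof.* Put $s_j=1$ and $\alpha_j=a_j$. For $i\in I_j\cup\{j\}$, let $d_i=s_iz_i-z_j^0$, which vanishes at $w^*$. With sums over $I_j\cup\{j\}$, define

$$\mu_0=\sum_i\alpha_i-a_j^0,\qquad\mu_k=\sum_i\alpha_id_i^k\quad(k\ge1).$$

We have $\tanh^{(k)}=\pi_k(\tanh)$, where $\pi_0(Z)=Z$ and $\pi_{k+1}=(1-Z^2)\pi_k'$. Thus $\deg\pi_k=k+1$.

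Take $U$ from Lemma A.4 and write $\mathbb F=\mathbb F(U)$. Let $P$ be a jet functional at $w^*$ with $P(f-f^0)\equiv0$. Expand each bottleneck unit around its logit at $w^*$, and apply $P$. Only finitely many terms survive. By Lemma A.4(1), each component of the result is a sum of univariate polynomials over $\mathbb F$ in the functions $\tanh z_i(\cdot,w^*)$ and $\tanh z_i^0$.

Terms whose logit lies in $U+\mathbb R$ belong to $\mathbb F$. Group the other terms by their logits up to sign. By Lemma A.4(2) and Assumption 2, one of these groups is exactly

$$\sum_{k\ge0}\frac{P\mu_k}{k!}\,\pi_k(\tanh z_j^0).$$

By Lemma A.3, this polynomial has no term of positive degree. The $\pi_k$ have distinct positive degrees, so $P\mu_k\equiv0$ for every $k$.

For any analytic $\omega$ on $\mathbb R^2$, the function

$$G(t,x,w)=\sum_{i\in I_j\cup\{j\}}\alpha_i\,\omega(t,d_i)-a_j^0\,\omega(t,0)$$

therefore satisfies $PG=\sum_k\partial_u^k\omega(t,0)\,P\mu_k/k!\equiv0$. Lemma A.1 with $F=f-f^0$ gives $|G|\le C\sqrt K$ near $w^*$, uniformly in $|t|\le t_1$ and $x$.

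Taking $\omega=1$ proves (8). If $\omega(t,0)=0$, use $d_i=\delta_i+d_j$ and the bound $\|d_j\|_\infty\le C\sqrt K$ from (5). Replacing $d_j$ by zero changes $G$ by at most $C\sqrt K$, which proves (9). ∎

In (9), the variable $t$ is independent of $x$. A cancellation that occurs around $z_j(x)$ therefore also occurs around any constant.

### A.4 Switching off the copies

**Lemma A.6.** *For all $\epsilon,t>0$,*

$$\int_{K\le\epsilon^2}|A_2-A_2^0|\,dw\le C\epsilon V(\epsilon),\qquad\operatorname{vol}\{K\le\epsilon^2,\ \rho\le t\}\le CtV(\epsilon).\tag{10}$$

*Proof.* We first restrict the left-hand sides to a small neighborhood $\mathcal N\subset\mathcal W$ of a point $w^*\in K^{-1}(0)$. We keep the notation of section A.3.

*Step 1: the maps.* For $|\tau|\le R/2$, define $w'=T_\tau w$ as follows. For $j\in\mathcal E$ and $i\in I_j$, put

$$b_i'=\frac{s_ib_i-b_j}{4},\qquad\beta_i'=\tau+\frac{s_i\beta_i-\beta_j}{4},\qquad a_i'=\alpha_i,\qquad a_j'=a_j+\ell_j.$$

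Put $a_0'=a_0-\tanh\tau\sum_j\ell_j$, and leave all other coordinates unchanged. Then

$$z_i(x,w')=\tau+\tfrac14\delta_i(x,w)\qquad(i\in I_j).\tag{11}$$

The map $T_\tau$ is affine and triangular, with diagonal entries $\pm1$ and $\pm1/4$. Its absolute Jacobian $\mathcal J>0$ does not depend on $\tau$.

*Step 2: the error stays small.* The concept logits are unchanged, and direct substitution gives

$$f(x,w')-f(x,w)=\sum_{j}\sum_{i\in I_j}\alpha_i\Big[\big\{\tanh(\tau+\tfrac14\delta_i)-\tanh\tau\big\}-\big\{\tanh(z_j+\delta_i)-\tanh z_j\big\}\Big].$$

Apply (9) with $\omega=\tanh(t+u/4)-\tanh t$ at $t=\tau$, and with $\omega=\tanh(t+u)-\tanh t$ at $t=z_j(x,w)$. By (3),

$$K(T_\tau w)\le CK(w)\qquad(w\in\mathcal N).\tag{12}$$

We also have $T_\tau\mathcal N\subset\mathcal W$ when $\mathcal N$ is small. For $i\in I_j$, the entries of $a_i'$, $b_i'$ and $\beta_i'$ lie in $[-R,R]$ by construction. By (8), $a_j'$ is close to the interior point $a_j^0$. Finally, $f(\cdot,w')$ is within $C\sqrt{K(w)}$ of $f^0$. Hence each entry of $a_0'$ is at most $|a_0^0|+2HR+C\sqrt{K(w)}<R_0$ in absolute value.

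*Step 3: averaging over $\tau$.* Let $S=\mathcal N\cap\{K\le\epsilon^2\}$. For measurable $u\ge0$, change variables for each $\tau$ and integrate over $\tau$. By (12),

$$R\mathcal J\int_Su\,dw=\int_{K(w')\le C\epsilon^2}\Big[\int_{-R/2}^{R/2}(u\mathbf 1_S)(T_\tau^{-1}w')\,d\tau\Big]dw'.\tag{13}$$

Fix $w'$ and an input $x_0$. Call $\tau$ admissible if $w=T_\tau^{-1}w'$ belongs to $S$.

Take $u=|\ell_j|$. The value $\ell_j(w)=\sum_{i\in I_j}a_i'$ does not depend on $\tau$. By (11),

$$\sum_{i\in I_j}a_i'\,z_i(x_0,w')=\tau\ell_j+\frac14\sum_{i\in I_j}\alpha_i\delta_i(x_0,w).$$

The left side depends only on $w'$. For admissible $\tau$, the last sum has norm at most $C\epsilon$, by (9) with $\omega(t,u)=u$. Any two admissible values therefore satisfy

$$|\tau-\tilde\tau|\,|\ell_j|\le C\epsilon.$$

Thus the bracket in (13) is at most $C\epsilon$. By (4), $\int_S|\ell_j|\,dw\le C\epsilon V(\epsilon)$. Together with (8), this proves the first inequality on $\mathcal N$.

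Next take $u=\mathbf 1\{\rho\le t\}$. The distances $\|z_i\pm z_j\|_\infty$ that are nonzero at $w^*$ are at least some $t_0>0$ on a small $\mathcal N$. For $t<t_0$, the condition $\rho(w)\le t$ therefore forces $|\delta_i(x_0,w)|\le t$ for some $i\in\bigcup_jI_j$. By (11), $|\tau-z_i(x_0,w')|\le t/4$. The bracket in (13) is then at most $H_1t/2$, which proves the second inequality on $\mathcal N$. For $t\ge t_0$, that inequality is trivial.

*Step 4: covering.* Finitely many such neighborhoods cover $K^{-1}(0)$. Outside their union, $K$ is bounded below by a positive constant. If $\{K\le\epsilon^2\}$ meets this remainder, then $\epsilon$ and $V(\epsilon)$ are bounded below, and the first inequality is immediate. The second follows from $\operatorname{vol}\{\rho\le t\}\le Ct$. This holds because $\|z_i\pm z_j\|_\infty\le t$ confines $\beta_i$ to an interval of length $2t$ when the other coordinates are fixed. ∎

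### A.5 Completion of the proof

Put $E(w)=\sqrt{K(w)}+|A_2-A_2^0|$. By (10) and (6),

$$\Pi_n[E]\le C_nn^{-1/2},\qquad\Pi_n(\rho\le t)\le C_nt.\tag{14}$$

The identity

$$g-g^0=f-f^0-\sum_{j\in\mathcal E}\big(a_j\tanh z_j-a_j^0\tanh z_j^0\big)\tag{15}$$

and (5) give $\|g-g^0\|_\infty\le CE$. This proves parts 1 and 2.

For part 3, let $\overline K=K_{\mathrm D}+|A_2-A_2^0|^2$, and let $\overline V$ be its volume function. By (3) and (15),

$$\overline K\asymp K+|A_2-A_2^0|^2.$$

Hence $\overline V(\epsilon)\le V(C\epsilon)$. Conversely, (10) and Markov's inequality show that $|A_2-A_2^0|\le C\epsilon$ on at least half of $\{K\le\epsilon^2\}$. Hence $V(\epsilon)\le2\overline V(C\epsilon)$, and (4) gives $V\asymp\overline V$.

The function $K_{\mathrm D}$ does not involve $A_2$. Therefore, as $\epsilon\to0$,

$$V(\epsilon)\asymp\epsilon^{MH_2}\operatorname{vol}\{K_{\mathrm D}\le\epsilon^2\}.$$

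Theorem 3.1 now gives $\lambda_{\mathrm P}=\lambda_{\mathrm D}+MH_2/2$ and $m_{\mathrm P}=m_{\mathrm D}$. If $h=x$, the term $\|z_{\mathcal E}-z_{\mathcal E}^0\|_q^2$ is a positive definite quadratic form in $H_2(N+1)$ variables that do not occur in $g$. It contributes a further factor $\epsilon^{H_2(N+1)}$, which proves the three-layered formula. ∎

## B Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** The first formula follows from Theorems 3.1 and 4.1(3).

For the second, (5) gives $|f^{J,v}(x,w)-f^{J,v}(x,w^0)|\le CE(w)$ uniformly in $x,J,v$. Let $r_w(y)$ be the ratio of the corresponding densities of $y$, with the true density in the denominator. All natural parameters are bounded, so

$$|r_w(y)-1|\le E(w)e^{C(1+|y|)},\qquad r_w(y)\ge e^{-C(1+|y|)}.$$

Put $\bar r=\Pi_n[r_w]$, and let $\mathbb E_y$ denote expectation under the true intervened distribution. Then $\mathbb E_y\bar r=1$, and the KL divergence equals

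$$\mathbb E_y[\bar r-1-\log\bar r]\le\mathbb E_y\frac{(\bar r-1)^2}{\bar r}\le\Pi_n[E]^2\,\mathbb E_ye^{3C(1+|y|)}.$$

The last expectation is uniformly bounded because $\psi$ is finite everywhere. Now apply (14). ∎

**Proof of Theorem 4.3.**

*Part 1.* Let unit 1 be tacit and unit 2 explicit. With moments taken under $q$,

$$\|g-g^0\|_q^2=|a_1|^2\operatorname{Var}(\tanh z_1)+|a_0-a_0^0+a_1\mathbb E\tanh z_1|^2.$$

Since tanh is bi-Lipschitz on bounded intervals, $\operatorname{Var}(\tanh z_1)\ge|b_1|^2/C$. As $M>N$,

$$\operatorname{vol}\{\|g-g^0\|_q\le\epsilon\}\le C\epsilon^{M+N}\int_{[-R,R]^M}|a_1|^{-N}da_1\le C\epsilon^{M+N}.\tag{16}$$

Section A.5 then gives $V(\epsilon)\le C\epsilon^{2M+2N+1}$.

Fix a small $\delta>0$. Consider the parameters for which $\delta<|a_2-a_2^0|<2\delta$ and the four vectors

$$a_1+a_2-a_2^0,\qquad a_0-a_0^0,\qquad(b_i,\beta_i)-(b_2^0,\beta_2^0)\quad(i=1,2)$$

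have norm at most $\epsilon/C$. For small $\epsilon$, they lie in $\{K\le\epsilon^2\}$ and have volume of order $\epsilon^{2M+2N+2}$. Apply (7) with $\epsilon=n^{-1/2}$.

*Part 2.* On the slice $\beta_1=\beta_2=0$, the same set has volume of order $\epsilon^{2M+2N}$. The maps $T_0$ of section A.4 preserve this slice and have constant nonzero Jacobians on it. By (8) and (12), they send $\mathcal N\cap\{K\le\epsilon^2\}$ into $\{\overline K\le C\epsilon^2\}$. The bound (16) also holds on the slice. A finite cover therefore gives $V(\epsilon)\le C\epsilon^{2M+2N}$ for the model without biases. Apply (7) to that model.

*Part 3.* Let $w$ be a zero of $K$ at which $k$ units, including unit $j$, have logit $\pm z_j^0$. By (8) at $w^*=w$, their signed outgoing weights sum to $a_j^0$. Hence

$$|w|^2\ge\frac{|a_j^0|^2}{k}+k\,|(b_j^0,\beta_j^0)|^2.$$

Equality is attained by splitting the weight equally and setting the remaining parameters to zero, and equality requires an equal split. By hypothesis, the right side is strictly decreasing for $k=1,\dots,H$. Thus every zero $\bar w$ of minimal norm has $\bar a_j=a_j^0/H$.

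Comparing $\hat w$ with $\bar w$ and using (5), we obtain

$$\tfrac12nK(\hat w)+\gamma_n|\hat w|^2\le\gamma_n|\bar w|^2+\tfrac12\Xi_n^2.$$

Therefore $K(\hat w)=o_p(1)$ and $|\hat w|^2\le|\bar w|^2+o_p(1)$. By compactness, the distance from $\hat w$ to the set of minimal-norm zeros tends to zero in probability.

*Part 4.* The function $K$ is invariant under the group of linear maps generated by

$$(A_1,B_1)\mapsto(A_1\Gamma^{-1},\Gamma B_1),\qquad(B_1,A_2)\mapsto(B_1+SB_2,\ A_2-A_1S),$$

where $\Gamma$ is invertible and $S$ is arbitrary. We claim that the orbit of every zero of $K$ has $w^0$ in its closure.

Put $W^0=A_1^0B_1^0+A_2^0B_2^0$ and $r=\operatorname{rank}(W^0Q)$. At a zero, $B_2=B_2^0$. A map of the second kind arranges that $B_1=B_1Q$. Then $A_1B_1=W^0Q$ and $A_2=W^0(B_2^0)^+$, where $+$ denotes the pseudoinverse. Decompose $\mathbb R^{H_1}=Y_0\oplus Y_1\oplus Y_2$ so that

$$Y_1=\operatorname{im}B_1\cap\ker A_1,\qquad Y_0\oplus Y_1=\operatorname{im}B_1.$$

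Apply $\Gamma=1\oplus t\oplus t^{-1}$ and let $t\to0$. The limit is a factorization of $W^0Q$ in which both factors have rank $r$. In such a factorization, $\mathbb R^{H_1}=\operatorname{im}B_1\oplus\ker A_1$ and $\ker B_1=\ker(W^0Q)$. Any two of them therefore differ by some $\Gamma$. By hypothesis, the normalized form of $w^0$ is one of them, which proves the claim.

Since $A_1^0\ne0$, a small $S$ moves $w^0$ to an interior point $w^1$ with a different value of $A_2$. Orbit closures are invariant, so they also contain $w^1$. Let $\mathcal N$ be any fixed neighborhood of $w^0$ or of $w^1$ inside $\mathcal W$. Every zero of $K$ has a neighborhood that some group element maps into $\mathcal N$. A finite cover gives

$$V(\epsilon)\le C\operatorname{vol}(\mathcal N\cap\{K\le\epsilon^2\})$$

for small $\epsilon$. Choose the two neighborhoods so that their values of $A_2$ lie in disjoint closed balls, and apply (7) to each. ∎
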